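\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\sc Limits of the Moment Expansions\\ for Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Dirichlet posterior with counts $n_{ij}>0$, the mean and the central
moments of the mutual information are commonly approximated by expanding them in
the total count $n$, either in powers of $1/n$ or in the inverse factorials
$1/[(n+1)\cdots(n+m)]$. We determine how far this can be carried. Let
$n_*=np_*$ be the smallest count and $\nu$ the number of cells attaining it. The
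power series diverges for every moment of every table with at least two rows and
columns. The factorial series converges if $p_*>\frac16$ and diverges if
$p_*<\frac16$. For tables with at least twelve cells, fixed frequencies and
$n\to\infty$, the smallest error that two consecutive truncations of the power
series of the $k$th moment can both achieve is asymptotic to
$\frac{\nu}{2\pi}(2\pi p_*)^k n_*^{-1/2}e^{-2\pi n_*}$. We find the
corresponding limit for factorial series up to a constant factor. In smaller
tables the power series of the variance can diverge faster, at a rate which we
give exactly. Finally, factorial series with step larger than $1/(6p_*)$
converge to the exact moments at every sample size.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
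The posterior distribution of the mutual information $I$ tells how much a finite
sample reveals about the dependence of two discrete variables. In practice it is
approximated through its moments. For a Dirichlet posterior the mean is known
exactly \cite{WW95,Hut02}, and the variance is known as an infinite
hypergeometric sum \cite{WW95}. Hutter \cite{Hut02} obtained short formulas by
expanding in the sample size $n$: two terms for the variance, and the leading
terms of the third and fourth central moments. He recommended the denominators
$n+1$ and $(n+1)(n+2)$ in place of $n$ and $n^2$, and suggested that any desired
accuracy can in principle be reached by continuing the expansion. Hutter and
Zaffalon \cite{HZ05} repeat the suggestion, with the proviso that the expansion
converges. To our knowledge the proviso has not been examined.

For the mean, the question reduces to classical properties of the $\psi$
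function. The higher moments involve overlapping row and column sums and are not
given by $\psi$ functions. General theory says where to look. A factorial series
converges if the Borel transform is holomorphic, with moderate growth, in a
certain region \cite{Wat12,Nor26,DR07,Wen10}. The singularities of the Borel
transform of a Laplace integral come from those complex saddle points which are
``adjacent'' to the real one \cite{DH02}; see \cite{KS26} for integrals of a
related form in string theory. The difficulty is to decide which saddle points
are adjacent, for tables of any size and moments of any order. We get around it
by a hyperbolic substitution which makes the phase univalent along every ray.

Our aim is to find the best accuracy that the expansions can deliver. Section
\ref{secExp} defines them and Section \ref{secRes} states the results. Section
\ref{secPhase} introduces the substitution. Section \ref{secLap} uses it to
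write every moment as a Laplace integral and to compute the residue at a pair
of poles. The convergence threshold and the optimal error follow in Section
\ref{secConv}. Section \ref{secSmall} treats a second source of divergence, which
matters in small tables. Section \ref{secNum} comments on practical use.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Expansions of the Posterior Moments}\label{secExp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Consider an $r\times s$ table, $r,s\ge2$, of counts $n_{ij}>0$, prior counts
included. Let $n=\sum_{ij}n_{ij}$ and $p_{ij}=n_{ij}/n$. The
chances\footnote{They are called $\pi_{ij}$ in \cite{Hut02}. Here
$\pi=3.14\ldots$, and $\ii$ is the imaginary unit. A subscript $+$ denotes
summation. Constants, including those implied by $O$ and by $\asymp$ (bounds in
both directions), may depend on $p$, $k$ and $h$.} $\theta_{ij}$ have density
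proportional to $\prod_{ij}\theta_{ij}^{n_{ij}-1}$ on the simplex, and
\[
 I=I(\theta)=\sum_{ij}\theta_{ij}
 (\log\theta_{ij}-\log\theta_{i+}-\log\theta_{+j}),\qquad J:=I(p).
\]
By the \emph{$k$th moment} $f(n)$ we mean $E[I]$ if $k=1$ and $E[(I-E[I])^k]$
if $k\ge2$. As in \cite{Hut02}, it is regarded as a function of $n$ with $p$
fixed. Its \emph{expansion with step $h\ge0$} is
\begin{equation}\label{series}
 f(n)\;\sim\;\sum_{m\ge0}\frac{c_m}{[n]_m},\qquad
 [n]_m:=(n+h)(n+2h)\cdots(n+mh).
\end{equation}
The coefficients are determined by requiring that
\[
 \Err_M(n):=f(n)-\sum_{m\le M}\frac{c_m}{[n]_m}=O(n^{-M-1})
 \qquad(n\to\infty)
\]
for each $M$. Step $0$ gives the power series. The variance formula of
\cite{Hut02} is the truncation with $h=1$ and $M=2$.

A single error $\Err_M(n)$ may vanish by accident, when it changes sign as a
function of $n$. We therefore measure the attainable accuracy by two
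consecutive truncations:
\[
 \acc(n):=\inf_{M\ge0}\,\max\{|\Err_M(n)|,\,|\Err_{M+1}(n)|\}.
\]

Two features of the table will matter. The first is its smallest entry. Put
\[
 p_*:=\min_{ij}p_{ij},\qquad n_*:=np_*,\qquad
 \nu:=\#\{(i,j):p_{ij}=p_*\},\qquad A:=2\pi p_*.
\]
The second concerns the \emph{hook} of a cell, which consists of the cell, the
rest of its row and the rest of its column. These three parts have masses
$a=p_{ij}$, $a'=p_{i+}-a$ and $a''=p_{+j}-a$. The \emph{hook entropy} is
\[
 H_{ij}=H(a,a',a''):=(a+a'+a'')\log(a+a'+a'')-a\log a-a'\log a'-a''\log a''.
\]
By Gibbs' inequality,
\begin{equation}\label{gibbs}
 \max\{a\log x+a'\log x'+a''\log x'':\ x,x',x''>0,\ x+x'+x''\le1\}=-H_{ij}.
\end{equation}
The function $H$ is homogeneous and increasing in each argument, so
$H_{ij}\ge p_*H(1,s-1,r-1)$. Since $H(1,1,5)=5.57\ldots$ and
$H(1,2,3)=6.06\ldots$ both exceed $\sqrt3\,\pi=5.44\ldots$, we have
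\begin{equation}\label{hookbd}
 H_{ij}\ge3p_*\log3\quad\text{always},\qquad
 H_{ij}>\tfrac{\sqrt3}2A\quad\text{if }rs\ge12.
\end{equation}
Equality in the first bound requires $r=s=2$ and $\nu\ge3$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results for the Moments of $I$}\label{secRes}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Convergence is decided by the smallest cell, and the threshold is the same for
all moments.

\begin{theorem}\label{thmThr}
For every table, every $k\ge1$ and every $h\ge0$ the following hold.
\begin{enumerate}
\item[(a)] If $hp_*<\frac16$, the terms of (\ref{series}) are unbounded for
every $n>0$.
\item[(b)] If $hp_*>\frac16$, then for every $n>0$ the series converges
absolutely to $f(n)$, and $\Err_M(n)=O(M^{-n/h+\delta})$ as $M\to\infty$, for
each $\delta>0$. The same holds if $hp_*=\frac16$, except possibly when $r=s=2$
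and $\nu\ge3$.
\end{enumerate}
\end{theorem}

So the power series never converges. The series with $h=1$ converges for
$2\times2$ tables whose frequencies all exceed $\frac16$ and for the uniform
$2\times3$ table. It diverges for all other $2\times3$ tables and for all tables
with more than six cells.

A divergent expansion may still be accurate if it is stopped in time. For
$hp_*<\frac16$ define
\begin{gather*}
 q:=\frac{2\sin(\pi hp_*)}h\quad(q:=A\text{ if }h=0),\qquad
 \zeta_*:=q\,e^{\ii(\pi/2-\pi hp_*)},\\
 R:=\frac{\nu(-\ii A)^k}{2\pi\ii},\qquad
 T_M:=\frac{M!}{q^M[n]_{M+1}},\qquad \xi_M:=\frac M{n+(M+1)h}.
\end{gather*}

\begin{theorem}\label{thmAcc}
Let $rs\ge12$, $k\ge1$ and $hp_*<\frac16$. As $M\to\infty$, uniformly in
$n\ge1$,
\begin{equation}\label{errform}
 \Err_M(n)=T_M\left\{2\Re\frac{R\,(q/\zeta_*)^M}{\xi_M-\zeta_*}
 +\frac{o(1)}{1+\xi_M}\right\}.
\end{equation}
As $n\to\infty$,
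\begin{align}
 \acc(n)&\;\sim\;\frac\nu{2\pi}\,(2\pi p_*)^k\,n_*^{-1/2}\,e^{-2\pi n_*}
 &&\text{if }h=0,\label{acc0}\\
 \acc(n)&\;\asymp\;n^{-1/2}\,\big(1-2\sin(\pi hp_*)\big)^{n/h}
 &&\text{if }h>0.\label{acch}
\end{align}
In both cases the stated error is attained at $M=\lfloor qn/(1-hq)\rfloor$.
\end{theorem}

Thus the exponent of the best error of the power series is set by the smallest
count and not by the sample size. It does not matter whether the two variables
are dependent. Since $1-2\sin x<e^{-2x}$ for $0<x<\pi/6$, the limit (\ref{acch})
is exponentially smaller than (\ref{acc0}). This gives a theoretical reason for
the denominators preferred in \cite{Hut02}. The base in (\ref{acch}) reaches zero
exactly at the threshold of Theorem \ref{thmThr}.

Letting $n\to\infty$ in (\ref{errform}) shows that
$\limsup_m|c_m/m!|^{1/m}=1/q$. In small tables this can fail.

\begin{theorem}\label{thmHook}
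For every table, the coefficients of the power series ($h=0$) of the variance
satisfy
\[
 \limsup_{m\to\infty}\left|\frac{c_m}{m!}\right|^{1/m}=\frac1\varrho,\qquad
 \varrho:=\min\Big\{2\pi p_*,\ \min_{ij}\sqrt{H_{ij}^2+\pi^2p_{ij}^2}\Big\}.
\]
\end{theorem}

For the uniform $2\times2$, $2\times5$ and $3\times3$ tables, $\varrho/p_*$ is
about $4.55$, $6.08$ and $6.14$, all below $2\pi$. No table has eleven cells, so
the hypothesis $rs\ge12$ for (\ref{errform}) cannot be lowered. We do not
determine $\acc(n)$ for the smaller tables.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inversion of the Phase}\label{secPhase}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The row and column sums will lead to integrals of $e^{-n\Phi}$ over
$\lambda_i,\mu_j>0$, with the phase
\[
 \Phi=\sum_{ij}p_{ij}\log(1+\lambda_i+\mu_j).
\]
We want to use $t=\Phi$ as a variable of integration and then make $t$ complex.
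The tool is a standard property of maps onto comb-shaped domains
(cf.\ \cite{MO75}), which we prove in the form needed.

\begin{lemma}\label{lemComb}
Let $\Phi(\tau)=\sum_lw_l\log(1+\tau/\sigma_l)$, where $w_l,\sigma_l>0$,
$\sum_lw_l/\sigma_l<\infty$, and the $\sigma_l$ are finite in number or tend to
infinity. Consider $\Phi$ on the plane cut along $(-\infty,-\min_l\sigma_l]$,
and suppose that $|\Phi(\tau)|\to\infty$ as $|\tau|\to\infty$. Call the set of
finite boundary values of $\Phi$ on the two sides of the cut its \emph{rim}.
Then $\Phi$ is injective, and its image contains every connected open set
$U\ni0$ that avoids the rim.
\end{lemma}

\begin{proof}
On the upper half-plane $\Im\Phi'<0$. Difference quotients there are averages of
$\Phi'$, so they do not vanish. The lower half-plane is symmetric. Moreover
$\Im\Phi$ has the sign of $\Im\tau$, and $\Phi$ is increasing for real $\tau$.
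Hence $\Phi$ is injective. Its image is open and contains $0$. Suppose that
$\Phi(\tau_m)\to t\in U$. Then $(\tau_m)$ is bounded, and it cannot accumulate on
the cut, since $t$ is finite and not in the rim. So $t$ is in the image. The
part of $U$ covered by the image is therefore open and closed in $U$.
\end{proof}

Let $\omega=(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_s)$ range over the
nonnegative vectors with sum one. Substitute
\begin{equation}\label{subst}
 \lambda_i=\sinh^2(\rho\alpha_i),\qquad\mu_j=\sinh^2(\rho\beta_j),\qquad
 \tau=\rho^2.
\end{equation}
The reason for this choice is the factorization
\[
 1+\lambda_i+\mu_j=\cosh\big(\rho(\alpha_i+\beta_j)\big)
 \cosh\big(\rho(\alpha_i-\beta_j)\big).
\]
Since $\cosh x=\prod_{m\ge0}\big(1+x^2/((m+\frac12)\pi)^2\big)$, the phase
$\Phi=\Phi_\omega(\tau)$ has the form required in Lemma \ref{lemComb}. For
$\Re\rho\ge0$,
\begin{equation}\label{linear}
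 \Phi_\omega=L\rho+\sum_{ij}\sum_\pm p_{ij}
 \log\frac{1+e^{-2\rho|\alpha_i\pm\beta_j|}}2,\qquad
 L:=2\sum_{ij}p_{ij}\max(\alpha_i,\beta_j)\asymp1.
\end{equation}
The double sum has real part at most $0$ and imaginary part in $[-\pi,\pi]$, and
it is bounded for $|\arg\rho|\le\pi/4$. Hence, uniformly in $\omega$,
\begin{equation}\label{proper}
 |\rho|\le C(1+|\Phi_\omega|),
\end{equation}
and Lemma \ref{lemComb} applies. Let $F$ be the closure of the union of the rims
of all $\Phi_\omega$, with the points $\pm2\ii A$ added.

\begin{lemma}\label{lemRim}
The set $F$ does not contain $\pm\ii A$, and it is contained in
\[
 F_0:=\{\Re t\le0,\ |\Im t|\ge A\}\ \cup\
 \bigcup_{ij}\{\Re t\le-H_{ij},\ |\Im t|=\pi p_{ij}\}.
\]
\end{lemma}

We call the half-lines in this union the \emph{hook slits}.

\begin{proof}
On the upper side of the cut $\rho\omega=\ii(x,y)$ with $x_i,y_j\ge0$. The
boundary value is
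\[
 t=\sum_{ij}p_{ij}\log|\cos(x_i+y_j)\cos(x_i-y_j)|
 +\ii\pi\sum_{ij}p_{ij}N_{ij}.
\]
Here $N_{ij}$ is the number of odd multiples of $\pi/2$ in $(0,x_i+y_j)$ plus the
number in $(0,|x_i-y_j|)$, and $N_{++}\ge1$. Clearly $\Re t\le0$. If
$N_{++}\ge2$, then $\Im t\ge A$.

Suppose that $N_{++}=1$, say $N_{11}=1$, so that $\Im t=\pi p_{11}$. The product
of cosines equals $u_i-v_j$, where $u_i=\cos^2x_i$ and $v_j=\sin^2y_j$ lie in
$[0,1]$. It is negative only in cell $(1,1)$, where its modulus is $v_1-u_1$. Its
modulus is therefore at most $u_1$ in the rest of the first row, at most $1-v_1$
in the rest of the first column, and at most $1$ elsewhere. The numbers
$v_1-u_1$, $u_1$ and $1-v_1$ add up to one, so $\Re t\le-H_{11}$ by
(\ref{gibbs}). The lower side of the cut is symmetric and $F_0$ is closed. Hence
$F\subset F_0$.

Now suppose that a sequence of boundary values tends to $\ii A$. By
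(\ref{proper}) we may assume that $(x,y)$ converges. Since $\Re t\to0$, the limit
has $x_i\pm y_j\in\pi\mathbb Z$ for all $i,j$. Near this limit
$\pi N_{ij}$ is constant and equal to the limiting value of $2\max(x_i,y_j)$.
Thus
\[
 A=2\sum_{ij}p_{ij}\max(x_i,y_j).
\]
The largest coordinate, say $x_1$, is a positive multiple of $\pi/2$. If
$x_1\ge\pi$, the right side is at least $2\pi p_{1+}\ge2A$. If $x_1=\pi/2$, then
all $y_j=\pi/2$, and the right side is $\pi\ge2A$. Both cases are impossible.
\end{proof}

Define
\[
 \Omega:=\{t:[0,t]\cap F=\emptyset\},\qquad
 \Omega':=\Omega\setminus\{\ii y:y\in\mathbb R,\ |y|\ge A\}.
\]
Both sets are open and star-shaped about $0$, and both contain the half-plane
$\Re t>0$. A convex set that contains $0$ and meets $F_0$ at most in $\pm\ii A$
lies in $\Omega$, and apart from these two points it lies in $\Omega'$. By Lemma
\ref{lemComb}, every $\Phi_\omega$ has a holomorphic inverse $\tau_\omega(t)$ on
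$\Omega$. By the implicit function theorem, this inverse is jointly continuous in
$(t,\omega)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Laplace Representation of the Moments}\label{secLap}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For $U=\Omega$ or $\Omega'$, let $\cL(U)$ be the class of functions
\begin{equation}\label{laplace}
 f(n)=f(\infty)+\int_0^\infty e^{-nt}\hat f(t)\,dt\qquad(n>0)
\end{equation}
whose \emph{Borel transform} $\hat f$ is holomorphic on $U$ and, in the sector
$|\arg t|\le\pi/16$, is $O(e^{\delta|t|})$ for every $\delta>0$. Because $U$ is
star-shaped, $\cL(U)$ is an algebra:
\begin{equation}\label{conv}
 \widehat{f_1f_2}(t)=f_1(\infty)\hat f_2(t)+f_2(\infty)\hat f_1(t)
 +t\int_0^1\hat f_1(xt)\hat f_2((1-x)t)\,dx.
\end{equation}
This section proves the following lemma.

\begin{lemma}\label{lemMain}
The $k$th moment $f$ belongs to $\cL(\Omega')$. Let $K$ be a compact convex set
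which has $0$ in its interior and meets $F_0$ exactly in $\pm\ii A$. Then on $K$
\begin{equation}\label{poles}
 \hat f(t)=\frac R{t-\ii A}+\frac{\bar R}{t+\ii A}
 +O\big(1+\big|\log|t^2+A^2|\big|\big),\qquad R=\frac{\nu(-\ii A)^k}{2\pi\ii}.
\end{equation}
\end{lemma}

\paragraph{Reduction to powers.}
Following \cite{WW95,Hut02}, we generate logarithms by differentiating exponents.
Let
\[
 Z(n)=E\Big[\prod_{ij}\theta_{ij}^{z_{ij}}\prod_i\theta_{i+}^{-\eps_i}
 \prod_j\theta_{+j}^{-\eta_j}\Big],\qquad
 \kappa:=\sum_i\eps_i+\sum_j\eta_j.
\]
Multiply $(I-J)^k$ by
$\prod_i(\sum_j\theta_{ij}/\theta_{i+})\prod_j(\sum_i\theta_{ij}/\theta_{+j})=1$
and expand. This writes $m_k:=E[(I-J)^k]$ as a finite linear combination of
derivatives of $Z$ with respect to $(z,\eps,\eta)$ at certain \emph{base
points}. At a base point all $\eps_i=\eta_j=1$, and $z$ is the matrix of
multiplicities of a list of cells. The list contains one cell for each row, taken
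from that row, another for each column, taken from that column, and possibly
further cells.

At a base point the integrand of $Z$ is bounded by one, so $Z$ is holomorphic in
the exponents nearby. As $n\to\infty$, we have $\theta\to p$ in probability, and
the moments of the $\log\theta_{ij}$ stay bounded. Hence the derivatives of $Z$
at a base point tend to those of
$Z(\infty):=\prod p_{ij}^{z_{ij}}\prod p_{i+}^{-\eps_i}\prod p_{+j}^{-\eta_j}$.

Write $\theta_{ij}=X_{ij}/X_{++}$ with independent Gamma variables $X_{ij}$ of
shapes $n_{ij}$. Then $X_{++}$ is independent of $\theta$. Apply
$x^{-\eps}=\int_0^\infty\lambda^{\eps-1}e^{-\lambda x}d\lambda/\Gamma(\eps)$ to
each $X_{i+}$ and $X_{+j}$, a device also used in \cite{WW95}. With
$\gamma(x,z):=\Gamma(x+z)/(x^z\Gamma(x))$ this gives
\begin{equation}\label{factor}
 Z(n)=\frac{\prod_{ij}p_{ij}^{z_{ij}}\gamma(np_{ij},z_{ij})}
 {\gamma(n,z_{++}-\kappa)}\;n^\kappa Y(n),
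\end{equation}
where
\[
 Y(n)=\int e^{-n\Phi}\prod_i\frac{\lambda_i^{\eps_i-1}}{\Gamma(\eps_i)}
 \prod_j\frac{\mu_j^{\eta_j-1}}{\Gamma(\eta_j)}
 \prod_{ij}(1+\lambda_i+\mu_j)^{-z_{ij}}\,d\lambda\,d\mu .
\]

\paragraph{The marginal factor.}
We show that all derivatives of $n^\kappa Y(n)$ at a base point lie in
$\cL(\Omega)$. The substitution (\ref{subst}), followed by
$\tau=\tau_\omega(t)$, yields
$Y(n)=\int_0^\infty e^{-nt}t^{\kappa-1}b(t)\,dt$ with
\[
 b(t)=2^{r+s-1}\int\prod_i\frac{\alpha_i^{2\eps_i-1}}{\Gamma(\eps_i)}
 \prod_j\frac{\beta_j^{2\eta_j-1}}{\Gamma(\eta_j)}
 \Big(\frac{\tau_\omega(t)}t\Big)^{\kappa-1}\tau_\omega'(t)\,\Lambda\,d\omega,
\]
\[
 \Lambda=\frac{\prod_i\big(\frac{\sinh\rho\alpha_i}{\rho\alpha_i}\big)^{2\eps_i-1}
 \cosh\rho\alpha_i\ \prod_j\big(\frac{\sinh\rho\beta_j}{\rho\beta_j}\big)^{2\eta_j-1}
 \cosh\rho\beta_j}{\prod_{ij}(1+\lambda_i+\mu_j)^{z_{ij}}}.
\]
The functions raised to powers in $\Lambda$ are entire in $\tau$ and vanish only
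on the cut. Also, $\tau_\omega(t)/t$ has no zero in the simply connected set
$\Omega$. Hence $b$ is holomorphic in $t\in\Omega$ and in the exponents.

Let $t$ be large with $|\arg t|\le\pi/8$. By (\ref{linear}), $L\Re\rho\ge\Re t$
and $L|\Im\rho|\le|\Im t|+\pi$. So $|\arg\rho|\le\pi/4$ and $|\rho|\asymp|t|$. In
this sector
\[
 |1+\lambda_i+\mu_j|\asymp e^{2\max(\alpha_i,\beta_j)\Re\rho}.
\]
At a base point the factor of row $i$ in the numerator of $\Lambda$ is
$O(e^{2\alpha_i\Re\rho})$. It is compensated by the cell listed for that row, and
likewise for columns. Thus $\Lambda$ is bounded. Changing the exponents by at
most $\delta$ multiplies $\Lambda$ by $O(e^{C\delta|t|})$. By (\ref{proper}) and
Cauchy's estimate, $\tau_\omega'$ grows at most polynomially. Therefore
$b(t)=O(|t|^Ce^{C\delta|t|})$.

Let $N=r+s+1$, which exceeds $\Re\kappa$ near a base point. By the convolution
theorem, $n^{\kappa-N}Y(n)$ is the Laplace transform of
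\[
 B(t)=\frac{t^{N-1}}{\Gamma(N-\kappa)}\int_0^1
 x^{\kappa-1}(1-x)^{N-\kappa-1}b(xt)\,dx.
\]
This function is holomorphic on $\Omega$. Its derivatives obey a bound of the same
form as $b$ for $|\arg t|\le\pi/16$. Integration by parts gives, for $n>C\delta$,
\[
 n^\kappa Y(n)=B^{(N-1)}(0)+\int_0^\infty e^{-nt}B^{(N)}(t)\,dt.
\]
Cauchy's formula in the exponents, on polydiscs of arbitrarily small radius
$\delta$, proves the claim.

\paragraph{The Gamma factors.}
Put $\psi_0(x)=\psi(x)-\log x$ and $\psi_l=\psi^{(l)}$ for $l\ge1$. For an
integer $m\ge0$,
\begin{equation}\label{gam}
 \gamma(x,m+u)=\prod_{l=0}^{m-1}\Big(1+\frac{l+u}x\Big)\cdot
 \exp\sum_{l\ge0}\psi_l(x)\frac{u^{l+1}}{(l+1)!}.
\end{equation}
By the standard integrals for $\psi$ and its derivatives \cite[Ch.~6]{AS74}, for
$a>0$ the function $\psi_l(na)$ vanishes at infinity and has Borel transform
\begin{equation}\label{psiB}
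 -\frac{(-t/a)^l}{a(1-e^{-t/a})}\qquad\Big(\text{plus }\frac1t\text{ if }l=0\Big).
\end{equation}
The poles are simple and lie at the nonzero multiples of $2\pi\ii a$. The residue
at $2\pi\ii a$ is $-(-2\pi\ii)^l$. The Borel transform of $1/(n+l)$ is $e^{-lt}$.

At a base point $z_{++}-\kappa$ is a nonnegative integer. Since $2\pi>2A$, the
derivatives of $1/\gamma(n,z_{++}-\kappa)$ there lie in $\cL(\Omega)$. Those of
$\gamma(np_{ij},z_{ij})$ lie in $\cL(\Omega')$. By (\ref{factor}),
$m_k\in\cL(\Omega')$, and so $f\in\cL(\Omega')$.

\paragraph{The residue.}
Say that a real function $f_1\in\cL(\Omega')$ \emph{has residue} $R(f_1)$ if
$\hat f_1$ has the form (\ref{poles}) with $R(f_1)$ in place of $R$. For $t\in K$
and $0\le x\le1$, the set $K$ contains a disc of radius $c(1-x)$ about $xt$,
while $\pm\ii A$ are boundary points of $K$. Together with the triangle
inequality this gives
\[
 |xt\mp\ii A|\ge c'\,(1-x+|t\mp\ii A|).
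\]
Suppose that $f_1$ and $f_2$ have residues. On each half of $[0,1]$ one factor of
the integrand in (\ref{conv}) is bounded, so the integral is
$O(1+|\log|t^2+A^2||)$. Hence
\begin{equation}\label{leibniz}
 R(f_1f_2)=f_1(\infty)R(f_2)+f_2(\infty)R(f_1).
\end{equation}
This is an elementary case of the product rule for \'Ecalle's alien derivatives
\cite{Eca81}.

Apply (\ref{leibniz}) to the Taylor coefficients of (\ref{factor}) at a base
point. Only the factors $\gamma(np_{ij},z_{ij})$ with $p_{ij}=p_*$ have
singularities in $K$. By (\ref{gam}) and (\ref{psiB}), each of them has limit $1$
and residue
\[
 -\sum_{l\ge0}(-2\pi\ii)^l\frac{u^{l+1}}{(l+1)!}
 =\frac{e^{-2\pi\ii u}-1}{2\pi\ii}.
\]
So, coefficient by coefficient,
\[
 R(Z)=\frac1{2\pi\ii}\sum_{p_{ij}=p_*}
 \big(e^{-2\pi\ii z_{ij}}Z(\infty)-Z(\infty)\big).
\]
In a derivative of $Z(\infty)$ at integer $z$, the factor $e^{-2\pi\ii z_{ij}}$
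replaces $\log p_{ij}$ by $\log p_{ij}-2\pi\ii$ and changes nothing else. In the
linear combination representing $m_k$, it therefore replaces $I(p)=J$ by
$J-\ii A$. Thus $R(m_k)=\nu(-\ii A)^k/(2\pi\ii)$.

Finally, $E[I]=J+m_1$. For $k\ge2$, the difference $f-m_k$ is a linear
combination of products of two or more of the $m_l$, $l\ge1$. All of these vanish
at infinity, so the products have residue zero by (\ref{leibniz}). This proves
Lemma \ref{lemMain}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence and Best Accuracy}\label{secConv}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We use the classical change of variable for factorial series \cite{Nor26}:
\[
 \zeta=\frac{1-e^{-ht}}h,\qquad
 g(\zeta):=\hat f(t)\frac{dt}{d\zeta}=\sum_{m\ge0}g_m\zeta^m.
\]
For $h=0$ read $\zeta=t$ and $1/h=\infty$. We have
$\int_0^{1/h}e^{-nt}\zeta^m\,d\zeta=m!/[n]_{m+1}$. So (\ref{laplace}) and
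Watson's lemma show that the expansion (\ref{series}) exists, with
$c_0=f(\infty)$, $c_{m+1}=m!\,g_m$ and
\begin{equation}\label{errint}
 \Err_M(n)=\int_0^{1/h}e^{-nt}\Big(g(\zeta)-\sum_{m<M}g_m\zeta^m\Big)d\zeta.
\end{equation}
The map $t(\zeta)$ sends discs about $0$ of radius at most $1/h$ to convex sets,
since $1+\zeta t''/t'=1/(1-h\zeta)$ has positive real part. The image $D$ of the
disc $|\zeta|<1/h$ is the whole plane if $h=0$. Otherwise
\[
 D=\{t:\ |h\Im t|<\pi/2,\ \ e^{-h\Re t}<2\cos(h\Im t)\}.
\]
In particular, $\ii A\in D$ if and only if $hp_*<\frac16$, and then
$\zeta(\ii A)=\zeta_*$.

\begin{proof}[Proof of Theorem \ref{thmThr}]
(a) Apply Lemma \ref{lemMain} to a thin rhombus with vertices $\pm\ii A$ and
$\pm\delta$. Since $R\ne0$, the function $\hat f$ is unbounded on the segment
$[0,\ii A)$. If the terms of (\ref{series}) were bounded for some $n>0$, then
$g_m=O([n]_{m+1}/m!)$, and $g$ would have radius of convergence at least $1/h$.
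The germ of $\hat f$ at $0$ would then extend holomorphically to $D$. But $D$
contains $[0,\ii A]$, a contradiction.

(b) Let $hp_*\ge\frac16$ and $|h\Im t|<\pi/2$. If $\Re t\le0$ and
$|\Im t|\ge A$, then
\[
 e^{-h\Re t}\ge1\ge2\cos(h\Im t).
\]
On a hook slit, (\ref{hookbd}) gives
\[
 e^{-h\Re t}\ge3^{3hp_*}\ge\sqrt3=2\cos\tfrac\pi6\ge2\cos(h\Im t).
\]
If $hp_*>\frac16$, both chains contain a strict inequality, so the closure
$\bar D$ avoids $F_0$. If $hp_*=\frac16$ and we are not in the excepted case,
$\bar D$ meets $F_0$ only in $\pm\ii A$, and (\ref{poles}) holds on
$\bar D\cap\{\Re t\le1\}$.

In either case, Lemma \ref{lemMain} shows that on $|\zeta|<1/h$ the function
$|g|$ is bounded by $C_\delta|1-h\zeta|^{-1-\delta}$ plus at most two terms
$C/|\zeta-\zeta_0|$ with $|\zeta_0|=1/h$. Cauchy's formula on the circle
$|h\zeta|=1-1/m$ gives $g_m=O(h^mm^\delta)$. For fixed $n$ we have
$h^mm!/[n]_{m+1}\asymp m^{-n/h-1}$. So for $\delta<n/h$ the series of $g$ may be
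integrated term by term, and the tail is $O(M^{-n/h+\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmAcc}]
\emph{The nearest singularities.} Let $K$ be the image of the disc
$|\zeta|\le q$. For $t=-u+\ii v\in D$ with $u\ge0$,
\[
 |\zeta|^2=\frac{4e^{hu}}{h^2}\Big(\sinh^2\frac{hu}2+\sin^2\frac{hv}2\Big)
 \ \ge\ u^2+\Big(\frac2h\sin\frac{hv}2\Big)^2,
\]
with the obvious limit for $h=0$. If $|v|\ge A$, the right side exceeds $q^2$
unless $t=\pm\ii A$. On a hook slit we have $u^2>\frac34A^2\ge\frac34q^2$ by
(\ref{hookbd}), and $|v|\ge A/2$ makes the second square at least $q^2/4$. So $K$
meets $F_0$ exactly in $\pm\ii A$. By Lemma \ref{lemMain},
\[
 g(\zeta)=\frac R{\zeta-\zeta_*}+\frac{\bar R}{\zeta-\bar\zeta_*}+G(\zeta).
\]
Here $G$ is holomorphic near $[0,1/h)$ and near every point of $|\zeta|\le q$
other than $\zeta_*$ and $\bar\zeta_*$. At these two points it grows at most
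logarithmically within the closed disc.

\emph{The poles.} The Taylor remainder of $1/(\zeta-\zeta_*)$ in (\ref{errint})
is $(\zeta/\zeta_*)^M/(\zeta-\zeta_*)$. Write $\langle\cdot\rangle$ for the mean
under the probability density $e^{-nt}(\zeta/q)^M/T_M$ on $(0,1/h)$. Then
$\langle\xi_M/\zeta\rangle=1$ and
$\langle(\xi_M/\zeta)^2\rangle=\xi_M/\xi_{M-1}\le M/(M-1)$. For fixed
$w\notin[0,\infty)$,
\[
 \Big|\frac1{\zeta-w}-\frac1{\xi_M-w}\Big|\le C\,\frac{|1-\xi_M/\zeta|}{1+\xi_M}.
\]
By the Cauchy--Schwarz inequality, uniformly in $n$,
\begin{equation}\label{conc}
 \Big\langle\frac1{\zeta-w}\Big\rangle=\frac{1+O(M^{-1/2})}{\xi_M-w}.
\end{equation}
With $w=\zeta_*$ and $w=\bar\zeta_*$ this gives the main term of (\ref{errform}).

\emph{The rest.} By (\ref{conc}) with $w=-1$, it remains to show that $G$
contributes $o(U_M)$ to (\ref{errint}), where
\[
 U_M:=\int_0^{1/h}e^{-nt}(\zeta/q)^M\frac{d\zeta}{1+\zeta}.
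\]
We use Darboux's method. Fix $q<q_1<q_2<1/h$. For $0\le\zeta\le q_2$ the Taylor
remainder of $G$ is
\[
 \frac{\zeta^M}{2\pi\ii}\oint\frac{G(w)\,dw}{w^M(w-\zeta)},
\]
taken along the boundary of the union of the disc $|w|\le q$ and a thin
neighbourhood of $[0,q_2]$. The logarithmic singularities on this contour are
integrable. On the arc of $|w|=q$, the functions $G(w)/(w-\zeta)$ form a compact
family in $L^1$, so the Riemann--Lebesgue lemma applies uniformly. On the rest
of the contour $|w|>q$, and dominated convergence applies. The remainder is thus
$o((\zeta/q)^M)$, uniformly on $[0,q_2]$.

The Taylor coefficients of $G$ are $o(q^{-m})$, again by Riemann--Lebesgue. So
for $\zeta\ge q_2$ the Taylor polynomial is uniformly $o((\zeta/q)^{M-1})$, and
it contributes $o(U_M)$. Finally, for $n\ge1$,
\[
 \int_{q_2}^{1/h}e^{-nt}|G|\,d\zeta\le Ce^{-nt(q_2)},\qquad\text{while}\qquad
 U_M\ge c\,e^{-nt(q_2)}(q_1/q)^M.
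\]
This proves (\ref{errform}).

\emph{Optimization.} By Theorem \ref{thmThr}(a), infinitely many $c_m$ are
nonzero. So for fixed $M$ the error is asymptotic to a nonzero multiple of a
power of $n$, and any bounded range of $M$ may be ignored.

Put $w_M=R(q/\zeta_*)^M/(\xi_M-\zeta_*)$. Then $|w_M|\asymp1/(1+\xi_M)$, and
$w_{M+1}/w_M\to e^{-\ii\arg\zeta_*}$ uniformly in $n$. Since
$\pi/3<\arg\zeta_*\le\pi/2$, at least one of $w_M$ and $w_{M+1}$ has
$|\Re w|\ge(\frac12-o(1))|w|$. So $\acc(n)$ has the order of the minimum of
$T_M/(1+\xi_M)$.

Now $T_M/T_{M-1}=\xi_M/q$ increases with $M$. Hence $T_M$ is smallest at an index
$M_0=qn/(1-hq)+O(1)$, and a bounded change of this index changes $T_M$ by a
factor $1+o(1)$. Stirling's formula gives
\[
 T_{M_0}\asymp n^{-1/2}(1-hq)^{n/h}\quad(h>0),\qquad
 T_{M_0}\sim(2\pi A/n)^{1/2}e^{-An}\quad(h=0).
\]
If $h>0$, then $\xi_M\le1/h$, and (\ref{acch}) follows.

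If $h=0$, then $T_M/(1+\xi_M)$ increases once $\xi_M\ge2A$, and
$T_M/T_{M_0}\to\infty$ when $\xi_M$ stays away from $A$. So only indices with
$\xi_M\to A$ matter. For these, $\xi_M-\zeta_*\to A(1-\ii)$, while $R\,\ii^{-M}$
is real or purely imaginary. Thus $2|\Re w_M|\to|R|/A$ for both parities of $M$.
We get $\acc(n)\sim T_{M_0}|R|/A$, which is (\ref{acc0}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Small Tables}\label{secSmall}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
So far the hook slits have only marked places where singularities might occur. To
prove Theorem \ref{thmHook} we must show that the nearest of the tips
\[
 t_{ij}:=-H_{ij}+\ii\pi p_{ij}
\]
is a true singularity for the variance, if its modulus is below $A$. Call a
function of $n$ \emph{regular} on a star-shaped open set if the Borel transform
$\sum_mc_{m+1}t^m/m!$ of its power series extends holomorphically to that set. By
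(\ref{conv}), regular functions form an algebra. It contains the rational
functions that are bounded at infinity.

\paragraph{Isolating the mixed terms.}
With $\phi(x)=x\log x$ we have
\[
 X_{++}I=\sum_{ij}\phi(X_{ij})-\sum_i\phi(X_{i+})-\sum_j\phi(X_{+j})+\phi(X_{++}).
\]
Let $X$ be a sum of cells, with shape $x$, and let $\phi^\circ(X)$ be the
residual of $\phi(X)$ after linear regression on $X$. Gamma moments give the
slope $\psi(x+1)+1$ and
\[
 V(x):=E[\phi^\circ(X)^2]=x(x+1)\psi'(x+1)-x.
\]
The residual is uncorrelated with every $X_{ij}$, because $E[X_{ij}|X]$ is affine
in $X$. If $X'$ is a subsum of $X$ with shape $x'$, then $X'/X$ is independent of
$X$ and $\phi(X')=(X'/X)\phi(X)+X\phi(X'/X)$. Hence
$E[\phi^\circ(X')\phi^\circ(X)]=(x'/x)V(x)$. Taking the variance of $X_{++}I$, we
obtain a variant of the exact formula of \cite{WW95}:
\begin{equation}\label{var}
\begin{split}
 n(n+1)\Var[I]+nE[I]^2={}&\sum_{ij}\big(n_{ij}\ell_{ij}^2+V(n_{ij})+2S_{ij}\big)\\
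 &-\sum_iV(n_{i+})-\sum_jV(n_{+j})-V(n).
\end{split}
\end{equation}
Here $\ell_{ij}=\psi(n_{ij}+1)-\psi(n_{i+}+1)-\psi(n_{+j}+1)+\psi(n+1)$,
$E[I]=\sum_{ij}p_{ij}\ell_{ij}$, and
$S_{ij}=E[\phi^\circ(X_{i+})\phi^\circ(X_{+j})]$. By (\ref{psiB}), the functions
$\ell_{ij}$ and $E[I]$, and the terms $V(\cdot)$ divided by $n^2$, are regular on
$|t|<A$.

Fix a cell, with hook masses $a,a',a''$. We have
\[
 \phi(x)-x+1=\int_0^\infty\big(e^{-\lambda x}-e^{-\lambda}
 +\lambda(x-1)e^{-\lambda}\big)\frac{d\lambda}{\lambda^2},
\]
with a nonnegative integrand. So $S_{ij}$ is the integral, against
$d\lambda\,d\mu/(\lambda\mu)^2$, of the covariance of the residuals of
$e^{-\lambda X_{i+}}$ and $e^{-\mu X_{+j}}$. This covariance is
\[
 \frac{(1-y)^{-na}-1-nay}{(1+\lambda)^{n(a+a')}(1+\mu)^{n(a+a'')}},\qquad
 y=\frac{\lambda\mu}{(1+\lambda)(1+\mu)}.
\]
Taylor's formula with integral remainder now gives
\begin{gather*}
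 \frac{S_{ij}}{na(na+1)}=\int_0^1\!\!\int_0^\infty\!\!\!\int_0^\infty
 \frac v{Q^2}\,e^{-n\Phi}\,d\lambda\,d\mu\,dv,\\
 Q=1+\lambda+\mu+v\lambda\mu,\qquad
 \Phi=a\log Q+a'\log(1+\lambda)+a''\log(1+\mu).
\end{gather*}
Put $\lambda=u\tau$ and $\mu=(1-u)\tau$, and let $\tau(t)$ be the inverse of
$\Phi$ for fixed $u,v\in[0,1]$. By Watson's lemma, the Borel transform of the
triple integral is $P_{ij}'$, where
\[
 P_{ij}(t)=\int_0^1\!\!\int_0^1v\int_0^{\tau(t)}
 \frac{\sigma\,d\sigma}{Q(\sigma)^2}\,du\,dv.
\]

\paragraph{The jump across a hook slit.}
For $0<u,v<1$ the quadratic $Q(\tau)$ has two negative zeros, and the zeros of
$1+\lambda$ and $1+\mu$ lie between them. So Lemma \ref{lemComb} applies. On the
first interval of the cut, $Q$ is negative while $1+\lambda$ and $1+\mu$ are
positive. There $|\Im\Phi|=\pi a$ and
\[
 |Q|+(1+\lambda)+(1+\mu)=1-v\lambda\mu\le1.
\]
By (\ref{gibbs}), the supremum of $\Re\Phi$ over these intervals is $-H_{ij}$,
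approached as $v\to0$. On the rest of the cut $|\Im\Phi|\ge A$. The same bounds
hold when $u$ or $v$ is $0$ or $1$, where zeros merge or disappear. Hence
$P_{ij}$ is holomorphic in the strip $|\Im t|<A$ minus the two slits of this
cell.

Suppose that $\pi a<A$, and let $t\ne t_{ij}$ lie on the upper slit. On the first
interval $\Re\Phi$ is strictly concave and tends to $-\infty$ at both ends. For a
set of $(u,v)$ of positive measure, its maximum exceeds $\Re t$. Then $\Phi=t$ at
two points $\tau_2<\tau_1<0$, with $\Phi'(\tau_2)>0>\Phi'(\tau_1)$. Therefore
$\tau(t+\ii0)=\tau_2$ and $\tau(t-\ii0)=\tau_1$, both approached from the upper
half-plane. For the other $(u,v)$ the two limits agree. Integrating over the
former set,
\begin{equation}\label{jump}
 P_{ij}(t+\ii0)-P_{ij}(t-\ii0)=\iint v\int_{\tau_2}^{\tau_1}
 \frac{|\sigma|\,d\sigma}{Q(\sigma)^2}\,du\,dv\;>\;0.
\end{equation}
The limits may be taken under the integral for the following reason. Two linear
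factors in $\Phi$, of total weight at least $2p_*$, vanish in $[-2,-1]$. So
$|\Im\Phi|\ge2p_*|\arg(\tau+2)|$. Near $t$, this confines $\tau+2$ to a sector
avoiding the negative axis, in which $\Re\Phi\to\infty$ uniformly in $u,v$ as
$|\tau|\to\infty$. Thus $\tau$ is bounded. Since $\Re\Phi$ is bounded below, $Q$
stays away from zero, and the integrand of $P_{ij}$ is bounded.

\begin{proof}[Proof of Theorem \ref{thmHook}]
By (\ref{var}) and the above, the variance is regular on $|t|<\varrho$. By Lemma
\ref{lemMain}, it is not regular on any disc about $0$ of radius greater than
$A$. This settles the case $\varrho=A$.

Let $\varrho=|t_{ij}|<A$ and $a=p_{ij}$, and suppose that the variance were
regular on a larger disc. Divide (\ref{var}) by $2na(na+1)$, and solve for the sum
of the $S$-terms of all cells of mass $a$. The slits of the other cells miss the
segment $[0,t_{ij}]$, because they avoid $|t|<\varrho$ and lie at other heights.
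So all remaining terms are regular on a thin convex neighbourhood of the
segment. It follows that $\sum_{p_{i'j'}=a}P_{i'j'}$ extends holomorphically to
a disc about $t_{ij}$. But each summand is either holomorphic at $t_{ij}$ or has
the positive jump (\ref{jump}) immediately to its left, and $P_{ij}$ is of the
second kind. This is a contradiction. The Borel transform therefore has radius of
convergence $\varrho$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerics}\label{secNum}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A change of step needs no further pass over the table. If $c_l^{(0)}$ are the
coefficients of the power series, then those for step $h$ are given by the
classical formula (see \cite{Wen10})
\[
 c_m^{(h)}=\sum_{l\le m}\genfrac{[}{]}{0pt}{}{m}{l}\,h^{m-l}c_l^{(0)},
\]
with unsigned Stirling numbers of the first kind. So the coefficients of the
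divergent series do determine the exact moments, and any $h>1/(6p_*)$ recovers
them. For the uniform $3\times4$ table, for example, the best error is of order
$n^{-1/2}(0.592\ldots)^n$ with $h=0$ and $n^{-1/2}(0.482\ldots)^n$ with $h=1$.
With $h=2$ the series converges.

The lower bounds carry over to fitted distributions of bounded support, such as
the Beta fit of \cite{HZ05}. On the range $[0,\log\min(r,s)]$ of $I$, integration
by parts shows that the $k$th moment is Lipschitz in the supremum distance
between distribution functions. Hence any distribution on this interval whose
$k$th moment is the $M$th truncation misstates some probability $P(I>I_*)$ by at
least a constant times $|\Err_M(n)|$.

Theorem \ref{thmThr} applies to each single table of counts. Theorem
\ref{thmAcc} is asymptotic, and we do not claim that it is uniform in the
frequencies. Within this scope it gives a simple rule for the power series: stop
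after about $2\pi n_*$ terms, and expect about $2.7$ further correct decimal
places for each count in the emptiest cell.

\end{document}
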